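# Bayesian Neural Networks Suppress Complex Concepts up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) argued that mean-field variational Bayesian neural networks (BNNs) avoid high-order interactive concepts. Their argument uses a fitted surrogate network, a Taylor expansion and an independence assumption, and it gives no bound on the concepts of the BNN itself. We prove such a bound, for any depth and any activations, and show that its exponential rate is optimal.

For binary inputs masked by sign flips, the largest possible average strength of order-$k$ concepts is $\Lambda(k\rho)^k$, up to a factor $O(k^2)$. Here $\rho$ is a signal-to-noise ratio of the first layer and $\Lambda$ is an explicit function. General masks add an explicit correction. The rate gives a sharp threshold for the KL term of the training objective. With $n$ binary inputs, concepts decay exponentially in their order when this term is below about $0.317(n+1)$, and they can grow exponentially when it is above.

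## 1 Introduction

A BNN averages its prediction over random weights. We ask how much this averaging restricts the patterns that the prediction can contain. Throughout, a BNN has independent Gaussian weights, as in Blundell et al. (2015).

**Concepts and their complexity.** An interactive concept is a set $S$ of input variables that affect the output jointly. Its effect $I(S)$ is a Harsanyi dividend, and its complexity is its order $k=|S|$. A deterministic network with outputs in $[0,1]$ can have $|I(S)|$ as large as $2^{k-1}$.

**What was known.** Ren et al. (2023) support their claim in three stages.

1. They replace the BNN by a deterministic network with noisy inputs and features, and justify the replacement experimentally.
2. They show that individual Taylor terms become more sensitive to input noise as the order grows (their Theorems 2.2–2.4).
3. They model learning as a linear regression with independent concept activations, and derive the relative sizes of its coefficients (their Theorems 2.5 and 2.6).

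Later work also relies on simplified models of learning (Appendix A). To our knowledge, no bound of optimal rate was known for an actual BNN.

**The strength of complex concepts has an exact exponential rate.** We remove all three approximations. Define $\Lambda(0)=0$ and

$$\Lambda(t)=\max_{0\le\theta\le\pi/2}2\sin\theta\;e^{-\theta^2/(2t)}. \tag{1}$$

Our main result, Theorem 2.4, bounds the average strength of order-$k$ concepts in the predictive probability by

$$6k(k+2)\Big(\sqrt{\Lambda(k\rho)}+\sqrt\beta\Big)^{2k}.$$

The term $\beta$ measures how much masking changes the noise level. A construction attains $\pi^{-1}(\Lambda(k\rho)/(1+\beta))^k$, so the rate is exact when $\beta$ vanishes or tends to zero.

We first represent concepts exactly by convolutions of Gaussian measures. We then prove a sensitivity bound under true weight uncertainty, followed by the main bound. Finally, we find the largest signal-to-noise ratio allowed by a given KL term, which yields a guarantee for trained BNNs.

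**Weight uncertainty alone does not suppress complex concepts.** The function $\Lambda$ crosses $1$ at $t_c\approx0.885$. Beyond this point a BNN can encode exponentially strong concepts. Section 3 shows that exponential growth also occurs at the exact minimizer of the variational objective.

## 2 BNNs suppress complex concepts up to a sharp threshold

We consider a BNN whose first layer is fully connected and has width $m$. On an input $z\in\mathbb R^n$, with $z_0=1$ for the bias, this layer computes

$$h_j(z)=\sum_{i=0}^nW_{ji}z_i,\qquad W_{ji}\sim\mathcal N(\mu_{ji},\sigma_{ji}^2)\ \text{ independently},\quad\sigma_{ji}>0 .$$

A sampled network outputs $f_W(z)=G(h(z),W')$. The remaining weights $W'$ are independent of the first layer, and $G$ is any measurable function. The BNN predicts $v(z)=\mathbb Ef_W(z)$. Unless stated otherwise, $G$ takes values in $[0,1]$, as a class probability does. Appendix C treats log-odds and regression outputs.

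Training on a classification dataset $\mathcal D$ minimizes, over the weight distribution $q$,

$$\mathcal L(q)=\mathbb E_q[-\log p(\mathcal D\mid W,W')]+\mathrm{KL}(q\,\|\,p_0),\qquad p_0=\mathcal N(0,I). \tag{2}$$

### 2.1 Preliminaries: interactive concepts

Fix a sample $x\in\mathbb R^n$ and reference values $r\in\mathbb R^n$. Set $x_0=r_0=1$ and $N=\{1,\dots,n\}$. The masked sample $x_T$ equals $x$ on $T$ and $r$ elsewhere. The effect of a concept $S\subseteq N$ is (Harsanyi, 1963)

$$I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}v(x_T).$$

We write $I_W(S)$ for the same sum with $f_W$ in place of $v$.

For $M\subseteq N$ and $1\le k\le|M|$, let $I^{(k)}_M$ be the average of $|I(S)|$ over the $k$-element subsets of $M$. The choice $M=N$ gives the order-wise average used by Ren et al. (2023). The choice $M=S$ gives a single concept.

Our upper bounds hold for all $x$ and $r$. Two cases are of particular interest, and both satisfy $|r_i|\le|x_i|$.

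- *Sign masks* have $x\in\{\pm1\}^n$ and $r=-x$.
- The *shrinking masks* of Ren et al. move each coordinate of a centered sample a fixed distance toward zero, stopping at zero.

### 2.2 Representing weight uncertainty exactly

Define

$$u_i=\min(x_i^2,r_i^2),\qquad V_j=\sum_{i=0}^n\sigma_{ji}^2u_i,\qquad \rho_i=\frac{(x_i-r_i)^2}{4}\sum_{j=1}^m\frac{\mu_{ji}^2}{V_j}.$$

Thus $V_j$ is the least variance of neuron $j$ over all masks, and $\rho_i$ is the *signal-to-noise ratio* of variable $i$. Let $\rho_M$ be the mean of $\rho_i$ over $M$. Masking also changes the variances, which we measure by

$$d=\max_{i,j}\frac{\sigma_{ji}^2|x_i^2-r_i^2|}{V_j},\qquad\beta=d\sqrt{k(k+m)}.$$

For sign masks, $\beta=0$. For $i\in N$, put

$$a_i=\Big(\frac{\mu_{ji}(x_i-r_i)}{2\sqrt{V_j}}\Big)_{j\le m},\quad D_i^\pm=\operatorname{diag}\Big(\frac{\sigma_{ji}^2(x_i^2-r_i^2)_\pm}{V_j}\Big)_{j\le m},\quad P_i^\pm=\mathcal N(\pm a_i,D_i^\pm),$$

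where $t_\pm=\max(\pm t,0)$. Note that $|a_i|^2=\rho_i$.

**All products of measures below are convolutions.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^m$ and $\delta_a$ for a point mass. The norm $\|\cdot\|$ is total variation, normalized so that probability measures have norm $1$. It is submultiplicative.

**Lemma 2.1** (Proof in Appendix B.1). *There is a function $g:\mathbb R^m\to[0,1]$ such that, for every $S$,*

$$I(S)=\int g\;d\Big[\gamma\prod_{i\in N\setminus S}P_i^-\prod_{i\in S}(P_i^+-P_i^-)\Big]. \tag{3}$$

*In particular, $|I(S)|\le\frac12\big\|\gamma\prod_{i\in S}(P_i^+-P_i^-)\big\|$ for $S\ne\emptyset$.*

This identity takes the place of the surrogate network.

### 2.3 High-order concepts are sensitive to weight uncertainty

Fix $S$ with $|S|=k\geq1$. For $i\in S$, define

$$\nu_i=\sum_j\frac{\mu_{ji}^2}{\sigma_{ji}^2},\qquad\nu_i'=\frac{k(x_i+r_i)^2}{4}\sum_j\frac{\sigma_{ji}^2}{R_j},\qquad\text{where }R_j=\sigma_{j0}^2+\sum_{l\in N\setminus S}\sigma_{jl}^2r_l^2 .$$

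**Theorem 2.2** (Proof in Appendix B.2). *Let $G$ be real-valued, with $I_W(S)$ square-integrable. Then*

$$\big(\mathbb EI_W(S)\big)^2\le\mathbb E\big[I_W(S)^2\big]\prod_{i\in S}\chi_i,\qquad\chi_i=1-e^{-\nu_i-\nu_i'}.$$

*For sign masks, the inequality holds with $\chi_i=\mathbb E\tanh(\nu_i+\sqrt{\nu_i}Z)$, where $Z\sim\mathcal N(0,1)$, and these factors are optimal.*

When the factors are positive, this says that

$$\operatorname{Var}I_W(S)\ge(\mathbb EI_W(S))^2\Big(\prod_{i\in S}\chi_i^{-1}-1\Big).$$

Theorem 2.2 of Ren et al. has this form for one Taylor monomial under input noise. Here it holds for the whole interaction under the actual weight distribution. For sign masks and bounded $\nu_i$, the relative variance grows at least exponentially in $k$.

### 2.4 The largest strength of high-order concepts

Sensitivity compares the mean of a concept with its fluctuations. To bound the mean itself at the optimal rate, we use the following inequality. Put

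$$s(t)=2\sin\big(\min(t,\pi/2)\big),\qquad t\ge0 .$$

**Lemma 2.3** (Proof in Appendix B.3). *For all $p,m\ge1$ and all $a_1,\dots,a_p\in\mathbb R^m$,*

$$\Big\|\gamma\prod_{i=1}^p(\delta_{a_i}-\delta_{-a_i})\Big\|\le12p\sum_{l=1}^\infty e^{-l}\prod_{i=1}^ps\big(\sqrt{2l}\,|a_i|\big).$$

The bound depends neither on the dimension nor on the angles between the vectors. The proof raises a frequency cutoff in one factor at a time, so each step needs Gaussian smoothing in only one direction.

**Theorem 2.4** (Main theorem; proof in Appendix B.4). *Let $\lambda=\Lambda(k\rho_M)$.*

*(a) Every BNN satisfies*

$$I_M^{(k)}\le6k(k+2)\big(\sqrt\lambda+\sqrt\beta\big)^{2k}.$$

*(b) Suppose that $|r_i|\le|x_i|$ for all $i$, and that $r_i\ne x_i$ on $M$. For any first-layer variances and any prescribed value of $\rho_M$, there are first-layer means and a function $G$ such that*

$$I_M^{(k)}\ge\frac1\pi\Big(\frac{\lambda}{1+\beta}\Big)^k.$$

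**Understanding the rate.** The function $s$ is concave and nondecreasing, with $s(t)\le2t$ and $s(ct)\le cs(t)$ for $c\ge1$. Equation (1) can be written as

$$\Lambda(t)=\max_{z\ge0}s(z\sqrt t)\,e^{-z^2/2}. \tag{4}$$

Hence $\Lambda$ increases continuously from $0$ to $2$, and

$$\Lambda(t)\le2\sqrt{t/e},\qquad\Lambda(ct)\le\sqrt c\,\Lambda(t)\quad(c\ge1). \tag{5}$$

It crosses $1$ at

$$t_c=\min_{\pi/6<\theta\le\pi/2}\frac{\theta^2}{2\log(2\sin\theta)}\approx0.885 .$$

For fixed $\rho>0$, the envelope $\Lambda(k\rho)^k=\max_\theta(2\sin\theta)^ke^{-\theta^2/(2\rho)}$ is log-convex in $k$. It decreases until the maximizer reaches $\pi/6$, which happens at $k\rho=\pi/(6\sqrt3)$. Its value there is $e^{-\pi^2/(72\rho)}$. It then increases, and exceeds $1$ once $k\rho>t_c$.

**Input noise misses this transition.** Suppose that each input instead receives independent $\mathcal N(0,\sigma^2)$ noise, and that $|x_i-r_i|=\tau$. The signed measure is then a tensor product, so the largest value of $|I(S)|$ is $\frac12(4\Phi(\tau/2\sigma)-2)^k$, where $\Phi$ is the standard normal distribution function. This is purely geometric in $k$. In a BNN, many variables can feed one neuron and share its noise, and the construction in part (b) exploits this.

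**A variance correction is necessary.** Take $m=1$, $x=\mathbf1$, $r=0$, and weights drawn from the prior, so that $\lambda=0$. Let $g(y)=(1+\cos\omega y)/2$ with $e^{-\omega^2/2}=1/(k+1)$. Then (3) gives $|I(S)|\ge1/(2e(k+1))$.

### 2.5 The training objective limits high-order concepts

A BNN can raise $\rho_M$ by enlarging its means or shrinking its variances. The KL term in (2) penalizes both. Put

$$\kappa(t)=\frac12\sum_{i=0}^n\log(1+tu_i),\qquad\tau=\max_{i\in M}|x_i-r_i|,\qquad\Gamma=\max_i|x_i^2-r_i^2|.$$

For a budget $K\ge0$, define

$$\rho_*=\frac{\tau^2\kappa^{-1}(K)}{4|M|},\qquad V_*=\sup_{t>0}\frac{2(\kappa(t)-K)}t>0,\qquad\beta_*=\frac{\Gamma\sqrt{k(k+m)}}{V_*}.$$

None of these quantities depends on the learned parameters.

**Theorem 2.5** (Proof in Appendix B.5). *Let $\lambda_*=\Lambda(k\rho_*)$.*

*(a) If the first layer has KL divergence at most $K$ from its prior, then*

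$$I_M^{(k)}\le6k(k+2)\big(\lambda_*^{1/3}+\beta_*^{1/3}\big)^{3k}.$$

*(b) Suppose that $|r_i|\le|x_i|$ for all $i$, and that $|x_i-r_i|=\tau>0$ on $M$. Then some BNN with total KL divergence $K$ has $I_M^{(k)}\ge\pi^{-1}(\lambda_*/(1+\beta_*))^k$.*

For sign masks we have $\beta_*=0$ and $\kappa^{-1}(K)=e^{2K/(n+1)}-1$. Thus, for every width and every concept of order $k$,

$$\frac1\pi\ \le\ \frac{\sup_{\mathrm{KL}\le K}|I(S)|}{\Lambda\big(e^{2K/(n+1)}-1\big)^k}\ \le\ 6k(k+2). \tag{6}$$

Decay turns into growth exactly at

$$K=\tfrac12(n+1)\log(1+t_c)\approx0.317(n+1).$$

For the average $I_N^{(k)}$, the threshold is $\frac12(n+1)\log(1+t_cn/k)$. For shrinking masks as in part (b), the single-concept threshold is $\kappa(4t_c/\tau^2)$ whenever $\beta_*\to0$.

Now let $\ell_0=\mathcal L(p_0)/|\mathcal D|$ be the mean cross-entropy of a network drawn from the prior. It is $O(1)$, for example, when the number of classes and the prior second moments of the logits are bounded.

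**Corollary 2.6** (Trained BNNs). *Suppose that $\mathcal L(q)\le\mathcal L(p_0)<\infty$; the first inequality holds at every minimizer. Then Theorem 2.5(a) applies with $K=\ell_0|\mathcal D|$. In particular, for every concept of order $k$:*

*(a) For sign masks, $|I(S)|\le6k(k+2)\,\Lambda(e^{2K/(n+1)}-1)^k$.*

*(b) Suppose that all $|x_i|,|r_i|\le B$, that $u_i\ge c>0$ for at least $cn$ indices, and that $K\le n$. Then, with $C=C(B,c)$,*

$$|I(S)|\le6k(k+2)\Big(C\sqrt{K/n}+C\sqrt{k(k+m)}/n\Big)^k.$$

*Proof.* As in Coker et al. (2022), the loss is nonnegative, so $\mathrm{KL}(q\|p_0)\le\mathcal L(q)\le K$. Part (a) follows from (6).

In part (b), $\kappa(t)\ge\frac{cn}2\log(1+ct)$, so $\kappa^{-1}(K)=O(K/n)$. Choosing $t$ with $\frac c2\log(1+ct)=2$ gives $V_*\ge2n/t$. Now use (5) and $(\lambda_*^{1/3}+\beta_*^{1/3})^3\le4(\lambda_*+\beta_*)$. ∎

Under the same conditions on $x$ and $r$, this calculation shows that $\beta_*\to0$ whenever $K=O(n)$ and $k(k+m)=o(n^2)$.

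## 3 Comparisons on a solvable network

We now compare trained networks in a model that can be analyzed exactly. Let $m=1$, and let the probability of label $1$ be $\Phi(h(z)/\sqrt{n+1})$ for $z\in\{\pm1\}^n$. Under the prior this probability is uniform on $(0,1)$, so $\ell_0=1$. We use the sign mask at $x=\mathbf1$. Both propositions are proved in Appendix B.6.

The first comparison separates a BNN from a standard network with the same architecture and data.

**Proposition 3.1.** *Let $n$ be odd and $\mathcal D=\{(\mathbf1,1),(-\mathbf1,0)\}$. For the deterministic network trained by gradient flow on the cross-entropy from zero, $|I(N)|$ converges to $\binom{n-1}{(n-1)/2}\ge2^{n-1}/n$. For the BNN minimizing (2), $|I(N)|\le(C/n)^{n/2}$ with an absolute constant $C$.*

The second shows that more data can undo the suppression.

**Proposition 3.2.** *For each $\varepsilon\in(0,1)$ there are $C,c>0$ with the following property. For every odd square $n$, there is a dataset of size $Cn$ on which the unique minimizer of (2) has $|I(N)|\ge c(2-\varepsilon)^n$.*

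In this model, Corollary 2.6 gives exponential decay on every dataset of size at most $0.31n$. The sample size at which that guarantee fails is therefore of order exactly $n$.

## 4 Conclusion and discussion

We have determined the optimal exponential rate for the strength of order-$k$ concepts in a mean-field BNN, in terms of either its signal-to-noise ratio or its KL term. Below an explicit threshold, this proves the suppression proposed by Ren et al. (2023). Above it, suppression can fail.

The results have four limitations.

- They require a fully connected first layer, so they do not cover weight sharing in that layer.
- The rate is shown to be exact for bounded outputs with a negligible variance correction. We do not claim that the bounds in Appendix C are sharp.
- The polynomial prefactor makes the bounds loose at small orders.
- The rate describes the worst case, and a particular trained network may lie far below it.

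## A Discussion of the literature

**Interactions in neural networks.** Liu et al. (2023) study the difficulty of learning complex concepts in deterministic networks. Ren et al. (2024) solve a linear regression over all masked samples, under a postulated noise on the outputs. Zhang et al. (2026) study the number of salient interactions under monotonicity and smoothness criteria. These works do not bound the interactions of a BNN in terms of its weight distribution.

The independence assumption of Ren et al. (2023) affects the answer even within their model. Take their lowest-degree activations $C_S=\prod_{i\in S}z_i$, with independent $z_i\sim\mathcal N(1,b)$, and regress a constant $y$ on all $C_S$ with $S\neq\emptyset$. The residual $y\prod_{i\in N}(1-z_i/(1+b))$ is orthogonal to every such $C_S$. The optimal coefficients therefore have size $|y|(1+b)^{-|S|}$, whereas independence predicts sizes proportional to $((1+b)^{|S|}-1)^{-1}$.

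**Noise and the capacity of BNNs.** Independent noise on the coordinates is known to damp high-degree terms, both for Boolean functions (O'Donnell, 2014) and under input dropout (Lengerich et al., 2022). Theorem 2.2 is an analogue for weight noise. Camuto et al. (2020) relate Gaussian noise injection to a penalty on high frequencies. Coker et al. (2022) show that mean-field BNNs with odd activations revert to the prior as the width grows. Their bounds do not distinguish interaction orders.

**Borrowed tools.**

- The Gaussian law of the pre-activations is the basis of local reparameterization (Kingma et al., 2015).
- Step 1 of Appendix B.3 is the interpolation formula behind the Bernstein–Boas inequality (Boas, 1954, Chapter 11).
- Step 2 is a classical type of band-limited approximation. Carneiro et al. (2013) give the optimal version for the Gaussian.
- Optimizing a Gaussian KL term over a scale gives $\frac12\log(1+\text{signal-to-noise ratio})$; compare Kharitonov et al. (2018).

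## B Proofs of theorems

We write $\hat E(\xi)=\int e^{\mathrm i\xi\cdot y}\,dE(y)$ for the Fourier transform of a measure.

### B.1 Proof of Lemma 2.1

Put $y_j=\big(h_j-\frac12\sum_{i=0}^n\mu_{ji}(x_i+r_i)\big)/\sqrt{V_j}$ and $g(y)=\mathbb E_{W'}G(h,W')$. We have $x_i^2=u_i+(x_i^2-r_i^2)_+$ and $r_i^2=u_i+(x_i^2-r_i^2)_-$. Comparing means and covariances shows that, on the input $x_T$, the vector $y$ has law

$$\gamma\prod_{i\in T}P_i^+\prod_{i\in N\setminus T}P_i^-.$$

The alternating sum over $T\subseteq S$ is the expansion of (3). If $S\ne\emptyset$, the measure in (3) has total mass zero. We may then replace $g$ by $g-\frac12$, which gives the bound. ∎

### B.2 Proof of Theorem 2.2

**Step 1. The interaction is odd in each of $k$ independent blocks.** The bias and the variables outside $S$ contribute the same Gaussian vector to every $h(x_T)$ with $T\subseteq S$. Represent this vector as $c+\sum_{i\in S}\zeta_i$, where $c$ is constant and the $\zeta_i\sim\mathcal N(0,\operatorname{diag}(R_j)/k)$ are independent.

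Let $w_i$ be column $i$ of $W$. Put $\bar x_i=(x_i+r_i)/2$ and $y_i=\zeta_i+\bar x_iw_i$. Then

$$h(x_T)=c+\sum_{i\in S}\Big(y_i\pm\frac{x_i-r_i}2w_i\Big),$$

with the plus sign exactly when $i\in T$. So $I_W(S)$ is a function of $W'$ and the independent pairs $(w_i,y_i)$, and it is odd in each $w_i$.

**Step 2. Each block contributes one factor.** Let $q_i(w,y)$ be the density of $(w_i,y_i)$. Put $q_i^*(w,y)=q_i(-w,y)$ and $o_i=(q_i-q_i^*)/(q_i+q_i^*)$. The function $(1-o_i)q_i=2q_iq_i^*/(q_i+q_i^*)$ is even in $w$. Hence $\mathbb EF=\mathbb E[Fo_i]$ for every integrable $F$ that is odd in $w_i$.

Applying this for each $i$, and then Cauchy–Schwarz, gives

$$(\mathbb EI_W(S))^2=\Big(\mathbb E\Big[I_W(S)\prod_io_i\Big]\Big)^2\le\mathbb E[I_W(S)^2]\prod_i\mathbb Eo_i^2 .$$

Since $o_i$ is itself odd, a second use of Cauchy–Schwarz gives

$$\mathbb Eo_i^2=\mathbb Eo_i=1-\int\frac{2q_iq_i^*}{q_i+q_i^*}\le1-\Big(\int\sqrt{q_iq_i^*}\Big)^2 .$$

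Integrating first over $y$ and then over $w$, we obtain

$$\Big(\int\sqrt{q_iq_i^*}\Big)^2=\prod_j\frac{e^{-\mu_{ji}^2/\sigma_{ji}^2}}{1+k\bar x_i^2\sigma_{ji}^2/R_j}\ge e^{-\nu_i-\nu_i'} .$$

**Step 3. Sign masks.** Here $\bar x_i=0$, so $o_i=\tanh(\sum_j\mu_{ji}W_{ji}/\sigma_{ji}^2)$. The argument of $\tanh$ has law $\mathcal N(\nu_i,\nu_i)$, which gives the stated factor.

For optimality, assign one neuron to each $i\in S$, and let all other first-layer weights have mean zero and variance tending to zero. Take $G(h)=\prod_{i\in S}\tanh(\mu_{ii}x_ih_i/\sigma_{ii}^2)$. Then $I_W(S)\to2^k\prod_io_i$ boundedly, and equality holds in the limit. ∎

### B.3 Proof of Lemma 2.3

We may assume that every $a_i$ is nonzero.

**Step 1. For $a>0$ and $\omega\ge0$, there is a measure $B_{a,\omega}$ on $\mathbb R$ with**

$$\hat B_{a,\omega}(\xi)=2\mathrm i\sin(a\xi)\ \text{ for }|\xi|\le\omega,\qquad\|B_{a,\omega}\|=s(a\omega).$$

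Take $B_{a,0}=0$, and take $B_{a,\omega}=\delta_a-\delta_{-a}$ when $a\omega\ge\pi/2$. Otherwise, put $t_j=(2j+1)\pi/(2\omega)$ for $j\ge0$, so that $t_j>a$. The functions $\sin(t_j\xi)$ form an orthogonal basis of $L^2[0,\omega]$. In this basis, $\sin(a\xi)$ has coefficients

$$c_j=\frac2\omega\int_0^\omega\sin(a\xi)\sin(t_j\xi)\,d\xi=(-1)^j\frac{2a\cos(a\omega)}{\omega(t_j^2-a^2)} .$$

These are absolutely summable, so the series converges uniformly to $\sin(a\xi)$ on $[-\omega,\omega]$. Evaluating at $\xi=\omega$ gives $\sum_j|c_j|=\sin(a\omega)$. Take $B_{a,\omega}=\sum_jc_j(\delta_{t_j}-\delta_{-t_j})$.

**Step 2. If a finite signed measure $E$ on $\mathbb R$ has $\hat E=0$ on $[-\omega,\omega]$, then**

$$\|\mathcal N(0,1)\,E\|\le2.1\,e^{-\omega^2/2}\|E\|.$$

This is trivial for $\omega<1$, so let $\omega\ge1$. Pólya's (1949) criterion states that an even continuous function $F$, which is convex on $[0,\infty)$ and decreases to zero there, is the Fourier transform of a positive measure of mass $F(0)$.

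The function $\psi(\xi)=e^{-\xi^2/2}$ is convex on $[1,\infty)$, so the criterion applies to $\psi_j(\xi)=\psi(|\xi|+(2j+1)\omega)$. Therefore

$$\Psi(\xi)=\sum_{j\ge0}(-1)^j\big[\psi_j(\xi-\omega)+\psi_j(\xi+\omega)\big]$$

is the transform of a measure $Q$ with

$$\|Q\|\le2\sum_{j\ge0}e^{-(2j+1)^2\omega^2/2}\le2.1\,e^{-\omega^2/2}.$$

For $\xi\ge\omega$, the bracket equals $\psi(\xi+2j\omega)+\psi(\xi+(2j+2)\omega)$, and the sum telescopes to $\psi(\xi)$. By symmetry, $\Psi=\psi$ outside $(-\omega,\omega)$. Thus $\psi\hat E=\Psi\hat E$ everywhere, so $\mathcal N(0,1)E=QE$. The claim follows.

**Step 3. We raise the cutoff in one factor at a time.** Let $B_{i,l}$ be the image of $B_{|a_i|,\sqrt{2l}}$ under the map $t\mapsto ta_i/|a_i|$. Then $B_{i,0}=0$, and $B_{i,l}=\delta_{a_i}-\delta_{-a_i}$ for all large $l$. This gives the finite telescoping sum

$$\prod_{i=1}^p(\delta_{a_i}-\delta_{-a_i})=\sum_{l\ge1}\sum_{i=1}^p(B_{i,l}-B_{i,l-1})\prod_{j<i}B_{j,l}\prod_{j>i}B_{j,l-1}.$$

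The measure $B_{i,l}-B_{i,l-1}$ is supported on a line, and its transform along that line vanishes for $|\xi|\le\sqrt{2(l-1)}$. The measure $\gamma$ splits into standard Gaussians along the line and orthogonal to it. By Step 2,

$$\|\gamma\,(B_{i,l}-B_{i,l-1})\|\le2.1\,e^{-(l-1)}\cdot2s(\sqrt{2l}\,|a_i|).$$

Each remaining factor has norm at most $s(\sqrt{2l}\,|a_j|)$. Since $4.2e<12$, summing over $i$ and $l$ proves the lemma. ∎

### B.4 Proof of Theorem 2.4

Fix $\eta\in(0,1)$ and write $\gamma_\eta=\mathcal N(0,\eta I)$. Put $H_i=\mathcal N(0,D_i^+)-\mathcal N(0,D_i^-)$.

**Step 1. If $|U|=p\le k$, then $\|\gamma_\eta\prod_{i\in U}H_i\|\le(\beta/\eta)^p$.**

Let $L_i=\frac12\sum_j(D_i^+-D_i^-)_{jj}\,\partial_j^2$. Taking Fourier transforms shows that, as distributions,

$$H_i=L_i\int_0^1\mathcal N\big(0,tD_i^++(1-t)D_i^-\big)\,dt .$$

The integral is a probability measure, so it suffices to bound $\|(\prod_{i\in U}L_i)\gamma_\eta\|$. In multi-index notation,

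$$\prod_{i\in U}L_i=2^{-p}\sum_{|\alpha|=p}c_\alpha\partial^{2\alpha},\qquad|c_\alpha|\le d^p\,p!/\alpha! .$$

Moreover, $\partial^{2\alpha}\gamma_\eta=\eta^{-p}\mathrm{He}_{2\alpha}(y/\sqrt\eta)\,\gamma_\eta$, where the Hermite polynomials are orthogonal with squared norms $(2\alpha)!$. By Cauchy–Schwarz,

$$\Big\|\Big(\prod_{i\in U}L_i\Big)\gamma_\eta\Big\|^2\le\Big(\frac d{2\eta}\Big)^{2p}(p!)^2\sum_{|\alpha|=p}\prod_j\binom{2\alpha_j}{\alpha_j}=\Big(\frac d\eta\Big)^{2p}p!\prod_{j=0}^{p-1}\Big(\frac m2+j\Big).$$

The equality holds because the sum is the coefficient of $z^p$ in $(1-4z)^{-m/2}$. The right side is at most $(\beta/\eta)^{2p}$.

**Step 2. We bound a single concept.** In Lemma 2.1, substitute

$$P_i^+-P_i^-=(\delta_{a_i}-\delta_{-a_i})\,\mathcal N(0,D_i^+)+\delta_{-a_i}H_i,\qquad\gamma=\gamma_{1-\eta}\gamma_\eta .$$

Expanding the product and dropping factors that are probability measures gives

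$$|I(S)|\le\frac12\sum_{U\subseteq S}\Big\|\gamma_{1-\eta}\prod_{i\in S\setminus U}(\delta_{a_i}-\delta_{-a_i})\Big\|\;\Big\|\gamma_\eta\prod_{i\in U}H_i\Big\|.$$

Bound the first norm by Lemma 2.3, after rescaling, with $12k$ in place of $12p$. This is also valid for $U=S$, because $12k\sum_{l\geq1}e^{-l}\ge1$. Bound the second norm by Step 1. Summing over $U$ yields

$$|I(S)|\le6k\sum_{l\ge1}e^{-l}\prod_{i\in S}\Big[s\Big(\sqrt{\tfrac{2l\rho_i}{1-\eta}}\Big)+\frac\beta\eta\Big]. \tag{7}$$

**Step 3. We average over concepts.** Let $c\ge1$ and $b,\rho\ge0$. Suppose that numbers $p_i\ge0$ have mean at most $c^2\rho$ over $M$. We claim that

$$\mathop{\mathrm{avg}}_{S\subseteq M,\,|S|=k}\ \sum_{l\ge1}e^{-l}\prod_{i\in S}\big[s(\sqrt{2lp_i})+b\big]\le(k+2)\big(c\Lambda(k\rho)+b\big)^k. \tag{8}$$

By Maclaurin's inequality, the average of the $k$-fold products of nonnegative numbers is at most the $k$th power of their mean. The map $p\mapsto s(\sqrt{2lp})$ is concave and nondecreasing. Together with $s(ct)\le cs(t)$, this bounds the averaged $l$th term by

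$$A_l=e^{-l}\big[c\,s(\sqrt{2l\rho})+b\big]^k .$$

Taking $z=\sqrt{2l/k}$ in (4) shows that $A_l\le(c\Lambda(k\rho)+b)^k$ for every $l$. For $l\ge k$,

$$A_{l+1}\le e^{-1}(1+1/l)^{k/2}A_l\le e^{-1/2}A_l ,$$

so $\sum_{l>k}A_l\le2A_k$. This proves (8).

Apply (8) to (7) with $c=1/(1-\eta)$, $p_i=c\rho_i$, $\rho=\rho_M$ and $b=\beta/\eta$. Part (a) follows, since

$$\inf_{0<\eta<1}\Big(\frac\lambda{1-\eta}+\frac\beta\eta\Big)=(\sqrt\lambda+\sqrt\beta)^2 .$$

**Step 4. We construct the lower bound.** Let $\rho$ be the prescribed value of $\rho_M$; the case $\rho=0$ is trivial. Set $\mu_{1i}=2\sqrt{\rho V_1}/(x_i-r_i)$ for $i\in M$, and set all other means to zero. Then $a_i=(\sqrt\rho,0,\dots,0)$ on $M$. Every $D_i^-$ is zero, because $|r_i|\le|x_i|$.

Choose $G$, with no further weights, so that $g(y)=\frac12(1+\cos(\omega y_1+\phi))$. Here $\omega=\theta/\sqrt\rho$ and $\theta\in[0,\pi/2]$. By (3), $I(S)=\frac12\operatorname{Re}(e^{\mathrm i\phi}Z_S)$, where $Z_S$ does not depend on $\phi$ and

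$$|Z_S|=e^{-\omega^2/2}\prod_{i\in S}\big|e^{\mathrm i\theta-b_i}-e^{-\mathrm i\theta}\big|,\qquad b_i=\tfrac12(D_i^+)_{11}\omega^2\le\tfrac12d\omega^2 .$$

We have $|e^{\mathrm i\theta-b}-e^{-\mathrm i\theta}|^2=(1-e^{-b})^2+4e^{-b}\sin^2\theta$ and $kd\le\beta$. Hence

$$|Z_S|\ge(2\sin\theta)^ke^{-(1+\beta)\theta^2/(2\rho)} .$$

For the best $\theta$, the right side equals $\Lambda(k\rho/(1+\beta))^k$, which is at least $(\lambda/(1+\beta))^k$ by (5). The mean of $|I(S)|$ over a uniform phase $\phi$ is $|Z_S|/\pi$. Averaging over $S$ as well shows that some fixed $\phi$ satisfies part (b). ∎

### B.5 Proof of Theorem 2.5

Put $F(y)=y-1-\log y\ge0$. Neuron $j$ contributes $K_j=\frac12\sum_{i=0}^n[\mu_{ji}^2+F(\sigma_{ji}^2)]$ to the KL divergence. For $t,u\ge0$, the inequality $F((1+tu)y)\ge0$ reads

$$F(y)+tuy\ge\log(1+tu), \tag{9}$$

with equality at $y=1/(1+tu)$.

**Step 1. We treat excess variance as a random mean.** Fix $\eta\in(0,1)$, and put $\tilde\sigma_{ji}^2=\min(\sigma_{ji}^2,1/\eta)$. Generate each weight independently in two stages:

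$$\tilde\mu_{ji}\sim\mathcal N(\mu_{ji},\sigma_{ji}^2-\tilde\sigma_{ji}^2),\qquad W_{ji}\mid\tilde\mu\sim\mathcal N(\tilde\mu_{ji},\tilde\sigma_{ji}^2).$$

Conditionally on $\tilde\mu$ we have a BNN, whose quantities we mark with tildes. Then $I(S)=\mathbb E\tilde I(S)$. The quantities $\tilde V_j$ and $\tilde\beta$ are deterministic, and the $\tilde\rho_i$ are independent.

Take expectations in (7) and apply Jensen's inequality to each factor. This shows that (7) holds for $I(S)$ with $\mathbb E\tilde\rho_i$ and $\tilde\beta$ in place of $\rho_i$ and $\beta$.

**Step 2. The budget bounds the signal from above and the noise from below.** Put $t_j=(1-\eta)\sum_{i=0}^n\mathbb E\tilde\mu_{ji}^2/\tilde V_j$. Since $F'\ge1-\eta$ on $[1/\eta,\infty)$, inequality (9) gives, for every $t\ge0$,

$$2K_j\ge t_j\tilde V_j+\sum_iF(\tilde\sigma_{ji}^2)\ge(t_j-t)\tilde V_j+2\kappa(t). \tag{10}$$

Taking $t=t_j$ gives $K_j\ge\kappa(t_j)$. The function $\kappa$ is concave with $\kappa(0)=0$, so it is subadditive. Thus $\sum_jt_j\le\kappa^{-1}(K)$, and

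$$\frac1{|M|}\sum_{i\in M}\mathbb E\tilde\rho_i\le\frac{\tau^2\sum_jt_j}{4|M|(1-\eta)}\le\frac{\rho_*}{1-\eta}.$$

Dropping the term $t_j\tilde V_j$ from (10) and optimizing over $t$ gives $\tilde V_j\ge V_*$. Hence $\tilde\beta\le\beta_*/\eta$.

**Step 3. We prove part (a).** Apply (8) with $c=1/(1-\eta)$, $p_i=c\,\mathbb E\tilde\rho_i$, $\rho=\rho_*$ and $b=\beta_*/\eta^2$. Since $c\le c^2$, we get

$$I_M^{(k)}\le6k(k+2)\Big(\frac{\lambda_*}{(1-\eta)^2}+\frac{\beta_*}{\eta^2}\Big)^k .$$

The infimum of the bracket over $\eta$ is $(\lambda_*^{1/3}+\beta_*^{1/3})^3$.

**Step 4. We prove part (b).** Let $t=\kappa^{-1}(K)$. Set $\sigma_{1i}^2=1/(1+tu_i)$, and leave the other neurons at the prior. Use the construction in Step 4 of Appendix B.4 with $\rho=\rho_*$. Then $\sum_i\mu_{1i}^2=tV_1$, so equality in (9) shows that the total KL divergence is $\kappa(t)=K$.

All variances are at most $1$, so (10) gives $V_j\ge V_*$ for every $j$. Hence $\beta\le\beta_*$, and the lower bound of that construction proves the claim. ∎

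### B.6 Proofs of Propositions 3.1 and 3.2

Let $\ell=-\log\Phi$. This function is convex, and $-\ell'=\Phi'/\Phi$ is positive and decreasing.

**Proposition 3.1.** By symmetry, gradient flow keeps the bias at zero and all other weights equal to a common value $w$. The velocity of $w$ is a positive continuous function of $w$, so $w\to\infty$. The output therefore converges to the majority function, whose top interaction has size

$$\Big|\sum_{j>n/2}(-1)^{n-j}\binom nj\Big|=\binom{n-1}{(n-1)/2}.$$

For the BNN, apply Corollary 2.6(a) with $K=2$ and $k=n$, and then use (5). ∎

**Proposition 3.2.** Choose $z\in\{\pm1\}^n$ with $\sum_iz_i=\sqrt n$. Label its $n$ cyclic shifts $1$ and their negatives $0$. Repeat each example $R$ times, so that $|\mathcal D|=2Rn$.

*The minimizer.* As a function of the means and standard deviations, (2) is strictly convex, and it diverges at infinity and as any standard deviation tends to zero. It therefore has a unique minimizer. The objective is invariant under cyclic shifts of the non-bias means, negation of the bias mean, and permutations of all the standard deviations. So the minimizer has bias mean zero, a common mean $\mu$ on the other weights, and a common standard deviation $\sigma$.

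With $b=\sqrt{n/(n+1)}$ and $Z\sim\mathcal N(0,1)$, the objective becomes

$$2Rn\,\mathbb E\ell(b\mu+\sigma Z)+\frac n2\mu^2+\frac{n+1}2F(\sigma^2).$$

The first term is nondecreasing in $\sigma$, so $\sigma\le1$. Stationarity in $\mu$ gives $\mu=2Rb\,\mathbb E[-\ell'(b\mu+\sigma Z)]>0$. Restricting the expectation to $Z\le0$ yields

$$\mu\ge Rb\,(-\ell'(\mu))\ge R\,\Phi'(\mu)/\sqrt2 .$$

Hence $\mu\to\infty$ as $R\to\infty$, uniformly in $n$.

*The top concept.* On the cube, the prediction is $v(z)=\Phi(a\sum_iz_i)$, where

$$a^2=\frac{\mu^2}{(n+1)(1+\sigma^2)}\ge\frac{\mu^2}{4n}.$$

Use the formula $\Phi(t)=\frac12+\frac1\pi\int_0^\infty\sin(\omega t)e^{-\omega^2/2}\,d\omega/\omega$. Since $n$ is odd,

$$|I(N)|=\frac1\pi\Big|\int_0^\infty(2\sin\theta)^nw(\theta)\,d\theta\Big|,\qquad w(\theta)=\frac{e^{-\theta^2/(2a^2)}}\theta .$$

The function $w$ is decreasing. For $0<\theta\le\pi$,

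$$\sum_{j\ge0}(-1)^jw(\theta+j\pi)\ge w(\theta)-w(\theta+\pi)\ge w(\theta)/2 .$$

Fold the integral onto $[0,\pi]$, and then keep only $[\pi/2-\zeta,\pi/2]$, where $0<\zeta<1$. This gives

$$|I(N)|\ge\frac\zeta{\pi^2}\Big(2\cos\zeta\;e^{-\pi^2/(2\mu^2)}\Big)^n .$$

Choose $\zeta$ small and then $R$ large, both depending only on $\varepsilon$. ∎

## C Other output scores

The experiments of Ren et al. (2023) use log-odds, and their learning model concerns regression. Theorem 2.4 gives bounds for both.

**Proposition C.1.** *Let $|S|=k\ge1$.*

*(a) Put $p=v(x_\emptyset)$, $p_*=\min(p,1-p)$ and $A=18(\sqrt{\Lambda(k\rho_S)}+\sqrt\beta)^2$. If $0<6kA\le p_*$, then the effect of $S$ on $\log\frac v{1-v}$ has size at most $2(6kA/p_*)^k$.*

*(b) Suppose that the function $g$ in (3) is $L$-Lipschitz, but possibly unbounded. Let $k\ge2$ and $i\in S$. Then $|I(S)|$ is at most $2L(2\sqrt{\rho_i}+\sqrt{md})$ times the bound of Theorem 2.4(a) for the single concept $S\setminus\{i\}$.*

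*Proof.* (a) Since $6j(j+2)\le18^j$ for $j\geq1$, Theorem 2.4 gives $|I(T)|\le A^{|T|}$ for every nonempty $T\subseteq S$. The polynomial $P(z)=\sum_{T\subseteq S}I(T)\prod_{i\in T}z_i$ equals $v(x_T)$ at the indicator vector of $T$.

Put $R=p_*/(3kA)\ge2$. On the complex polydisc of radius $R$,

$$|P-p|\le(1+RA)^k-1\le e^{p_*/3}-1\le p_*/2 .$$

So $\log\frac Pp-\log\frac{1-P}{1-p}$ is holomorphic there and bounded by $2$. By Cauchy's estimate, its Taylor coefficient of index $\alpha$ has size at most $2R^{-|\alpha|}$. The effect of $S$ is the sum of the coefficients with all $\alpha_i\ge1$. Its size is therefore at most $2(R-1)^{-k}\le2(2/R)^k$.

(b) Couple $P_i^+$ and $P_i^-$ through a common standard Gaussian vector. This shows that the function $y\mapsto\int g(y+y')\,d(P_i^+-P_i^-)(y')$ is bounded by $L(2\sqrt{\rho_i}+\sqrt{md})$. By (3), $|I(S)|$ is at most this number times $\|\gamma\prod_{l\in S\setminus\{i\}}(P_l^+-P_l^-)\|$. Steps 2 and 3 of Appendix B.4 bound half of this norm by the stated quantity. ∎
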